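# Synthetic Surrogate Functional Regression without Spectral Conditions: Efficiency, Simultaneous Inference and Sharp Ridge Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an expensive imaging modality is acquired for only part of a cohort, synthetic images can sharpen the estimation of spatially varying covariate effects. Wang et al. (2026) introduced Synthetic Surrogate Functional Regression (SSFR) for this purpose. They gave an $L_2$ rate under a linear co-kriging model and a uniform lower bound on the eigenvalues of the surrogate covariance. We remove both assumptions and replace the rate by a functional central limit theorem. It holds in the supremum norm whenever the square-integrable target errors obey the central limit theorem in that norm. It needs four moments of the surrogate and no sample splitting. With a Gaussian kernel in the second stage, the estimator attains the semiparametric efficiency bound, whatever the regression of the target on the surrogate. We also determine how small the ridge $\lambda_n\to0$ may be. Root-$n$ consistency holds for every admissible law if and only if $\liminf n^{1/2}\lambda_n>0$, and for every co-kriging model if and only if $\liminf n\lambda_n>0$. Finally, we prove that weighted bootstrap simultaneous confidence corridors (SCCs) have asymptotically exact coverage.

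## 1. Introduction

In many neuroimaging cohorts nearly every participant has an MRI scan, while only a fraction have a PET scan. A generative model can produce a synthetic PET image for everyone. The statistical problem is to use these images to reduce variance without inheriting the bias of the generator.

Wang et al. (2026) address it in two stages. They regress the synthetic images on the covariates in the full cohort. They then regress the observed target images on the covariates and the synthetic images, with a ridge penalty, and combine the two fits. Their main result, Theorem 4.2, bounds the squared $L_2$ error by $O_P(n_O^{-1}+|\triangle|^{2(d+1)})$. Here $n_O$ is the number of observed targets, $|\triangle|$ is the mesh size and $d$ is the spline degree.

The estimator that ignores the surrogates has the same rate, so the theorem does not show a gain. Their variance formula is heuristic, and they leave bootstrap validity open. The theorem also assumes that the target error is a smooth integral transform of the surrogate error plus an independent residual. Finally, it bounds the surrogate covariance from below on the spline space, which cannot hold as that space grows (Remark 3.5).

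Adjustment by auxiliary predictions is central to augmented inverse probability weighting (Robins et al., 1994) and prediction-powered inference (Angelopoulos et al., 2023). For functional outcomes, Liu et al. (2024) obtain Gaussian process limits with parametric working models. Testa et al. (2025) work in the supremum norm. They use cross-fitting, assume that the nuisance fits are consistent, and impose Hölder-type conditions on the outcome and the fitted regression. Closest to our setting, Zhang and Li (2026) estimate a Hilbert-space mean with an operator-valued adjustment. They take the optimal operator to be bounded, and assume an integral kernel in order to estimate it.

For scalar means, Lee and Kim (2026) study cross-fitted and variance-corrected estimators, and Zhang et al. (2019) and Portier and Segers (2019) allow a growing number of regressors. Plassier et al. (2020) give least squares risk bounds that are uniform over families of responses. Two phenomena known for scalar outcomes underlie our thresholds. Leverage creates a bias at about $\sqrt n$ regressors (Lei and Ding, 2021), and a ridge of order $1/n$ suffices when the regression function lies in the fitted Hilbert space (Hirshberg et al., 2019).

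We make four contributions. First, we prove a Gaussian limit for SSFR, in $L_2$ and in the supremum norm, with no eigenvalue condition and no co-kriging model. The optimal operator need not be bounded. Second, we show that a kernel version is semiparametrically efficient, with no smoothness or consistency assumption on the regression. Third, we find the exact range of ridge sequences for which the root-$n$ rate holds, with and without the co-kriging model. Fourth, we prove that the weighted bootstrap is valid.

Section 2 sets up the model and the estimator. Section 3 states the limit theorems and their converses, Section 4 treats the SCCs, and Section 5 discusses limitations. Formal assumptions and all proofs are in the Supplement.

## 2. SSFR and Its Estimation Method

### 2.1 Joint Functional Regression Model

Let $\Omega\subset\mathbb R^3$ be compact and equal to the closure of its interior. Let $\mathbb B$ be $L_2(\Omega)$ or $C(\Omega)$. Each of $n$ independent, identically distributed subjects has covariates $X=(1,X_1,\dots,X_p)^\top$, a target image $Y\in\mathbb B$ and a surrogate image $\widetilde Y\in L_2(\Omega)$. The target is observed when $R=1$.

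The surrogate enters through a feature $F$, a function of $(X,\widetilde Y)$ with values in a separable Hilbert space $\mathbb H$. Ordinary SSFR has $F=\widetilde Y$. With $\Sigma_X=EXX^\top$ nonsingular, write
$$
Y=X^\top\alpha_0+\varepsilon,\qquad F=X^\top\beta_0+S,\qquad E(X\varepsilon)=0,\quad E(XS)=0. \tag{1}
$$
These equations define $\alpha_0$ and $\beta_0$ as projection coefficients and impose no model.

In practice one works with smoothed versions $Y_n,F_n$ of noisy voxel data, such as projections on a trivariate spline space. Define $\alpha_n,\beta_n,\varepsilon_n,S_n$ from them as in (1). The choice $Y_n=Y$, $F_n=F$ is allowed.

### 2.2 The Two-stage Estimation Method

Write $\mathbb P_n$ for the average over subjects. Stage 1 computes $\widehat\beta=(\mathbb P_nXX^\top)^{-1}\mathbb P_nXF_n$. Given weights $\widehat w_i$ and a deterministic $\lambda_n>0$, Stage 2 computes, at each location $z$,
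$$
(\widehat\nu(z),\widehat u_z)=\arg\min_{\nu\in\mathbb R^{p+1},\,u\in\mathbb H}\ \frac{\mathbb P_n R\widehat w\{Y_n(z)-X^\top\nu-\langle u,F_n\rangle\}^2}{\mathbb P_nR\widehat w}+\lambda_n\|u\|^2. \tag{2}
$$
The estimator is
$$
\widehat\alpha_\ell(z)=\widehat\nu_\ell(z)+\langle\widehat u_z,\widehat\beta_\ell\rangle,\qquad \ell=0,\dots,p. \tag{3}
$$
It is a linear combination of the observed images, with coefficients that do not depend on $z$.

With spline projections, (3) is the estimator of Wang et al. (2026) with the roughness penalties set to zero and the ridge measured in the $L_2$ norm of the kernel. They use the equivalent penalty $\tau_Ub^\top b$ on the spline coefficients $b$ of the kernel. With $N$ voxels, it corresponds to $\lambda_n=\tau_U/(N|\triangle|^6)$. Theorem 3.4 covers that penalty as well.

### 2.3 Measuring Surrogate Informativeness

Let $\mathcal L$ be the closure of $\{\langle h,S\rangle:h\in\mathbb H\}$ in $L_2(P)$. For $f$ in the dual space $\mathbb B^*$, let $m_f$ be the projection of $f(\varepsilon)$ on $\mathcal L$, and put $\zeta_f=f(\varepsilon)-m_f$. This projection exists even when there is no co-kriging kernel. For evaluation at $z$, set $R^2(z)=Em_z^2/E\varepsilon(z)^2$.

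## 3. Theoretical Properties

The assumptions are stated in Supplement Section A.1. Assumption A1 concerns the design and the limiting weight $W=Rw$. It allows either inverse probability weights under missingness at random, or arbitrary weights when the errors are independent of $(X,R)$. Assumption A2 asks for two moments of $\varepsilon$, four moments of $S$, and the central limit theorem (CLT) for $\varepsilon$ in $\mathbb B$. Assumptions A3 and A4 concern smoothing and estimated weights. They hold trivially for fully observed images and known weights.

### 3.1 Limit Distribution and Efficiency

Put $J=EWXX^\top$ and
$$
\phi_f=J^{-1}WX\zeta_f+\Sigma_X^{-1}Xm_f .
$$

**Theorem 3.1 (Limit distribution of the SSFR estimator).** *Suppose that A1–A4 hold, $\lambda_n\to0$ and $\liminf n^{1/2}\lambda_n>0$. Then, for every $f\in\mathbb B^*$,*
$$
\sqrt n\,f(\widehat\alpha-\alpha_0)=\sqrt n\,\mathbb P_n\phi_f+o_P(1).
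$$
*Moreover, $\sqrt n(\widehat\alpha-\alpha_0)$ converges weakly in $\mathbb B^{p+1}$ to a centered Gaussian element $\mathbb G$ with $E f(\mathbb G)g(\mathbb G)^\top=E\phi_f\phi_g^\top$.*

For $\mathbb B=C(\Omega)$ this gives $\|\widehat\alpha-\alpha_0\|_\infty=O_P(n^{-1/2})$. The CLT assumption on $\varepsilon$ cannot be dropped, since with no covariates, missingness or smoothing, $\widehat\alpha$ is the sample mean.

**Corollary 3.2 (Efficiency for an arbitrary surrogate).** *Assume A1(a) and A2–A4, with $X$ bounded and propensity $\pi=1/w$. Let $F$ be the feature map of the kernel $\exp(-\|x-y\|^2/2)$ on $\mathbb R^{p+1}\times L_2(\Omega)$, evaluated at $(X,\widetilde Y)$, and let $\lambda_n=n^{-1/2}$. Then Theorem 3.1 holds with*
$$
\phi_f=\Sigma_X^{-1}X\Big[\frac R\pi f(\varepsilon)+\Big(1-\frac R\pi\Big)E\{f(\varepsilon)\mid X,\widetilde Y\}\Big].
$$

This is the efficient influence function for $f(\alpha_0)$ in the nonparametric missing-at-random model (Robins et al., 1994). Thus one kernel and one ridge sequence are efficient for every such law, however irregular the dependence of $Y$ on $\widetilde Y$.

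**Corollary 3.3 (Role of the surrogate explanatory measure).** *In Theorem 3.1, assume A1(b) and $\mathbb B=C(\Omega)$. Then*
$$
\operatorname{Var}\mathbb G(z)=E\varepsilon(z)^2\big[\{1-R^2(z)\}J^{-1}E(W^2XX^\top)J^{-1}+R^2(z)\Sigma_X^{-1}\big].
$$
*Constant weights minimize this matrix. With constant weights and a constant observation probability $\pi$, the variance ratio to least squares on the observed images is $1-(1-\pi)R^2(z)$.*

This proves the large-sample form of the heuristic ratio in Wang et al. (2026, Section 3.3).

### 3.2 The Co-kriging Model

Assumption A5 is the model $\varepsilon=US+\zeta$, with $U$ Hilbert–Schmidt and $\zeta$ independent of $S$. It needs only second moments and uniformly consistent weights. It also permits a much smaller ridge.

**Theorem 3.4 (Limit distribution under co-kriging).** *Suppose that A5 holds, $\lambda_n\to0$ and $\liminf n\lambda_n>0$. Then, in $L_2(\Omega)^{p+1}$,*
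$$
\sqrt n(\widehat\alpha-\alpha_0)=\sqrt n\,\mathbb P_n\{J^{-1}WX\zeta+\Sigma_X^{-1}X\,US\}+o_P(1).
$$
*In particular, $n\|\widehat\alpha_\ell-\alpha_{0,\ell}\|_{L_2}^2$ converges in distribution to a variable with mean*
$$
[J^{-1}E(W^2XX^\top)J^{-1}]_{\ell\ell}\,E\|\zeta\|^2+[\Sigma_X^{-1}]_{\ell\ell}\,E\|US\|^2 .
$$

Lemma A.5(b) shows that this theorem covers the voxel model, splines and coefficient ridge of Wang et al. (2026). It gives their rate, with its constant, without the eigenvalue bound.

**Remark 3.5 (The eigenvalue bound).** Suppose the surrogate covariance, restricted to a space of dimension $M$, has all eigenvalues at least $c$. Taking traces gives $cM\le E\|S\|^2$. The eigenvalue bound in Assumption A5 of Wang et al. (2026) is therefore incompatible with their bounded variances once the spline dimension grows. In our results a lower bound on the ridge takes its place.

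### 3.3 Sharpness of the Ridge Conditions

**Theorem 3.6 (Failure below the thresholds).** *Let $X=1$ and $F=\widetilde Y$, with no smoothing. Let each target be observed independently with probability $1/2$, and let $\widehat w=2$.*

(i) *If $\liminf n^{1/2}\lambda_n=0$, there is a law satisfying A1–A4, with $\|Y\|_\infty\le1$ and $\|\widetilde Y\|_{L_2}\le1$, for which $\sqrt n\|\widehat\alpha-\alpha_0\|_{L_2}\to\infty$ in probability along a subsequence.*

(ii) *If $\liminf n\lambda_n=0$, the same happens for a Gaussian law satisfying A5 with $U=0$.*

Hence, among sequences $\lambda_n\to0$, the condition in each limit theorem is necessary and sufficient for root-$n$ consistency at every law in the corresponding class.

## 4. Weighted Bootstrap SCCs

We use the procedure of Wang et al. (2026, Algorithm 2). For $b=1,\dots,B$, draw independent $\mathrm{Exp}(1)$ multipliers $V_i^{(b)}$. Refit Stage 1 with weights $V_i^{(b)}$ and Stage 2 with weights $V_i^{(b)}\widehat w_i$, and call the result $\widehat\alpha^{(b)}$.

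Let $\widehat\sigma_\ell(z)$ be the standard deviation of the $B$ values $\widehat\alpha^{(b)}_\ell(z)$. For $a\in(0,1)$, let $\widehat q_\ell$ be the empirical $1-a$ quantile of $\|(\widehat\alpha_\ell^{(b)}-\widehat\alpha_\ell)/\widehat\sigma_\ell\|_\infty$.

**Theorem 4.1 (Validity of the weighted bootstrap).** *Under the conditions of Theorem 3.1, for every fixed $B$,*
$$
\sqrt n\,(\widehat\alpha-\alpha_0,\ \widehat\alpha^{(1)}-\widehat\alpha,\ \dots,\ \widehat\alpha^{(B)}-\widehat\alpha)
$$
*converges weakly to $B+1$ independent copies of $\mathbb G$. If $\mathbb B=C(\Omega)$ and $\operatorname{Var}\mathbb G_\ell(z)>0$ for all $z$, then*
$$
\lim_{B\to\infty}\limsup_{n\to\infty}\Big|P\big\{|\widehat\alpha_\ell(z)-\alpha_{0,\ell}(z)|\le\widehat q_\ell\widehat\sigma_\ell(z)\ \text{for all }z\in\Omega\big\}-(1-a)\Big|=0 .
$$

## 5. Conclusion and Discussion

SSFR supports simultaneous inference with no model linking the target to the surrogate, and a ridge of order $n^{-1/2}$ is safe for every law in our class. This threshold is a worst-case statement. The proof of Theorem 3.1 uses it only through the leverage condition
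$$
E\langle S_n,(\Sigma_n+\lambda_n)^{-1}S_n\rangle^2=o(n),
$$
where $\Sigma_n$ is the covariance of $S_n$. A particular law may satisfy this with a smaller ridge.

Several limitations remain. The limits are pointwise in the law. The generator is treated as fixed, so training it on the analyzed subjects is not covered. Roughness penalties on the coefficient functions and a data-driven ridge are not analyzed. Outside the co-kriging model, the weights must be known or parametrically estimated.

# Supplement

## A. Theoretical Results and Technical Proofs

Constants $c,C$ do not depend on $n$. We write $(y\otimes x)h=\langle x,h\rangle y$, and $r_i$ denotes independent random signs. For a $\mathbb B$-valued $\eta$ with independent copies $\eta_i$, put
$$
\|\eta\|_*^2=\sup_{m\ge1}E\Big\|m^{-1/2}\sum_{i\le m}r_i\eta_i\Big\|^2 .
$$
Then $E\|\eta\|^2\le\|\eta\|_*^2$, with equality in $L_2(\Omega)$.

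We use symmetrization with signs or Gaussian multipliers, and the contraction principle (Ledoux and Talagrand, 1991, Chapters 4 and 6). We also use two published results.

* **Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). For independent $Z_i$, an independent copy $(Z_i')$ and an integrable Banach-valued kernel $H$, one has $E\|\sum_{i\ne j}H(Z_i,Z_j)\|\le CE\|\sum_{i\ne j}H(Z_i,Z_j')\|$, with $C$ universal.
* **Convergence of moments** (de Acosta and Giné, 1979). If a centered $\varepsilon$ satisfies the CLT in $\mathbb B$ and $E\|\varepsilon\|^2<\infty$, then $\|m^{-1/2}\sum_{i\le m}\varepsilon_i\|^2$ is uniformly integrable.

### A.1 Technical Assumptions

Let $\mathcal E$ be the $\sigma$-field generated by one subject's $\varepsilon$, $S$ and all $\varepsilon_n,S_n$.

**Assumption A1 (Design and missingness).** $E(\|X\|^4\mid\mathcal E)\le C$, and $W=Rw(X,\widetilde Y)$ with $c\le w\le C$. One of the following holds.

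(a) $P(R=1\mid X,\widetilde Y,\mathcal E)=1/w$.

(b) $(X,R)$ is independent of $\mathcal E$, $P(R=1\mid X)\ge c$, $w=w(X)$ and $EW=1$.

**Assumption A2 (Error processes).** $E\|\varepsilon\|^2<\infty$, $E\|S\|^4<\infty$, and $m^{-1/2}\sum_{i\le m}\varepsilon_i$ converges weakly in $\mathbb B$.

**Assumption A3 (Smoothing).** $\sqrt n\|\alpha_n-\alpha_0\|\to0$, $\|\varepsilon_n-\varepsilon\|_*\to0$, $E\|S_n-S\|^4\to0$, and $E(\zeta_fS_n)=0$ for all $f$.

**Assumption A4 (Estimated weights).** There are a bounded vector $\psi=\psi(X,\widetilde Y)$ and $t_n=O_P(n^{-1/2})$ such that
$$
\max_i|\widehat w_i/w_i-1-t_n^\top\psi_i|=o_P(n^{-1/2}),
$$
and $E(W\psi_jX\zeta_f)=0$ for all $j,f$.

The moment condition in A1 holds if $X$ is bounded, or is independent of $\mathcal E$ with four moments. The CLT in A2 is automatic in $L_2(\Omega)$. The expansion in A4 holds for logistic propensities with bounded predictors and root-$n$ consistent coefficients. The orthogonality in A4 holds under A1(b) if $\psi=\psi(X)$. It holds under A1(a) if $E(\zeta_f\mid X,\widetilde Y)=0$, which is automatic in Corollary 3.2.

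The next assumption replaces A1–A4 in Theorem 3.4.

**Assumption A5 (Co-kriging).** Here $\mathbb B=L_2(\Omega)$.

(a) $\varepsilon=US+\zeta$ and $\varepsilon_n=U_nS_n+\zeta_n+\rho_n$. All these error variables are centered and jointly independent of $(X,R)$, and $\zeta_n$ is independent of $S_n$. Also $\sup_n\|U_n\|_{HS}<\infty$, $nE\|\rho_n\|^2\to0$, $\sqrt n\|\alpha_n-\alpha_0\|\to0$, and $(S_n,U_nS_n,\zeta_n)\to(S,US,\zeta)$ in mean square.

(b) $E\|X\|^2<\infty$ and $P(R=1\mid X)\ge c$. The weights depend only on $(X_j,R_j)_{j\le n}$, and $\max_i|\widehat w_i-w(X_i)|=o_P(1)$, where $c\le w\le C$ and $EW=1$.

(c) The variables $Y_n,U_nS_n,\zeta_n,\rho_n$ lie in the closed span of a system $(e_k)$ with $\|\sum a_ke_k\|^2\asymp\sum a_k^2$, uniformly in $n$, and $U_n$ maps into this span. Stage 2 fits the $k$th coordinate of $Y_n$ with penalty $\lambda_n\langle u,K_ku\rangle$, where $K_k$ is deterministic and $cI\preceq K_k\preceq CI$. The choice $K_k=I$ gives (2).

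### A.2 Preliminary Lemmas

Sections A.2–A.4 assume the conditions of Theorem 3.1. To treat the bootstrap at the same time, let $V$ be either $1$ or an independent $\mathrm{Exp}(1)$ variable. Give the two stages the weights $V$ and $V\widehat w$, and **write $W$ for $VRw$**.

Under either part of A1,
$$
E(W\mid\mathcal E)=1,\qquad E(WX\xi)=0\ \text{ whenever $\xi$ is $\mathcal E$-measurable, square integrable and } E(X\xi)=0. \tag{A.1}
$$
Also $J$ is nonsingular. Call a real variable $\omega$ of one subject a *multiplier* if $E(\omega^4\mid\mathcal E)\le C$. Examples are $W$, $VX_\ell$, $WX_\ell$ and $W\psi_jX_\ell$.

The first lemma adapts the classical multiplier inequality (Ledoux and Talagrand, 1991, Chapter 10).

**Lemma A.1.** (a) *If $\omega$ is a multiplier and $\eta$ is $\mathcal E$-measurable, then $E\|\sqrt n(\mathbb P_n-E)\omega\eta\|\le C\|\eta\|_*$.*

(b) *We have $\|\varepsilon\|_*<\infty$. If bounded operators $\Pi_k$ converge strongly to the identity of $\mathbb B$, then $\|\varepsilon-\Pi_k\varepsilon\|_*\to0$.*

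*Proof.* (a) Symmetrize and write $|\omega_i|=\int_0^\infty1(|\omega_i|>x)\,dx$. Given the errors of all subjects, these indicators are independent, with success probabilities at most $p_x=\min(1,Cx^{-4})$. By Jensen's inequality, $E_r\|\sum_{i\in I}r_i\eta_i\|$ increases with the set $I$. We may therefore replace the indicators by Bernoulli$(p_x)$ variables independent of the errors. The resulting bound is $2\|\eta\|_*\int_0^\infty p_x^{1/2}dx$.

(b) The sums $Z_m=m^{-1/2}\sum_{i\le m}\varepsilon_i$ are tight, and $\|Z_m\|^2$ is uniformly integrable. The $\Pi_k$ are uniformly bounded and converge uniformly on compact sets. Hence $\sup_mE\|Z_m\|^2<\infty$ and $\sup_mE\|Z_m-\Pi_kZ_m\|^2\to0$. Inserting signs increases these $L_2$ norms by at most a factor of two. ∎

Let $\Sigma=ES\otimes S$ and $\Sigma_n=ES_n\otimes S_n$. As is usual in ridge regression (Caponnetto and De Vito, 2007), we standardize the regressor:
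$$
T=(\Sigma_n+\lambda_n)^{-1/2}S_n,\qquad \Gamma=ET\otimes T\preceq I,\qquad L=\|T\|^2,\qquad \delta_n^2=EL^2/n .
$$
For $\eta$ as above, put $A_\eta=E\eta\otimes T$, an operator from $\mathbb H$ to $\mathbb B$.

**Lemma A.2.** (a) *If $0\preceq\Sigma_n'\to\Sigma$ in operator norm and $0<\mu_n\to0$, then $\mu_n^{1/2}(\Sigma_n'+\mu_n)^{-1/2}v\to0$ for every $v$ in the closure of the range of $\Sigma$.*

(b) *$\delta_n\to0$.*

(c) *$f(A_\varepsilon T)\to m_f$ in $L_2(P)$ for every $f\in\mathbb B^*$.*

*Proof.* (a) These operators are contractions, so it suffices to take $v=\Sigma h$. The norm is then at most $\|(\Sigma-\Sigma_n')h\|+\mu_n^{1/2}\|\Sigma_n'\|^{1/2}\|h\|$.

(b) We have
$$
(\lambda_nL)^{1/2}\le\|S_n-S\|+\|\lambda_n^{1/2}(\Sigma_n+\lambda_n)^{-1/2}S\| .
$$
Almost surely, $S$ lies in the closure of the range of $\Sigma$. Part (a) and dominated convergence give $\lambda_n^2EL^2\to0$. Now use $\liminf n\lambda_n^2>0$.

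(c) By A3, $E\{f(\varepsilon)S_n\}=E(m_fS_n)$. Hence $f(A_\varepsilon T)=\langle u_n,S_n\rangle$, where $u_n$ minimizes $E(m_f-\langle u,S_n\rangle)^2+\lambda_n\|u\|^2$. For each fixed $u$, the upper limit of the minimum is at most $E(m_f-\langle u,S\rangle)^2$. The infimum of this over $u$ is zero. ∎

### A.3 Stochastic Errors of the Second Stage

Let $\eta$ be $\mathcal E$-measurable, possibly depending on $n$, with $E(X\eta)=0$ and $\|\eta\|_*\le1$. Put
$$
A=A_\eta,\qquad A^\circ=\mathbb P_nW\eta\otimes T,\qquad \Xi=\mathbb P_nWT\otimes T-\Gamma .
$$
By (A.1), $A^\circ$ has mean $A$, $\Xi$ has mean zero, and $E\|\Xi\|_{HS}^2\le C\delta_n^2$. For real $\xi$, and for $y$ in any normed space, Cauchy–Schwarz gives
$$
\|E\xi T\|\le(E\xi^2)^{1/2},\qquad \|\mathbb P_nWy\otimes T\|\le(\mathbb P_nW\|y\|^2)^{1/2}(1+\|\Xi\|)^{1/2}. \tag{A.2}
$$
In particular, $\|A\|\le1$ and $\|A^\circ\|=O_P(1)$.

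Call a random sequence $D\in\mathbb H$ *regular* if
$$
\|D\|=O_P(n^{1/4}),\qquad \|\Xi D\|=o_P(1),\qquad \|(A^\circ-A)D\|=o_P(1).
$$
Regularity is preserved under addition and under multiplication by $O_P(1)$ scalars. The next lemma is the main step. It controls the reuse of the same subjects in fitting and applying the adjustment.

**Lemma A.3.** *Let $\omega$ be a multiplier with $E\omega T=0$, and let $D=\sqrt n\,\mathbb P_n\omega T$.*

(a) *$E\|AD\|\le C$.*

(b) *$D$ is regular. So are all bounded deterministic sequences and all $o_P(1)$ sequences.*

*Proof.* (a) Symmetrization gives $E\|AD\|\le CE\|n^{-1/2}\sum_ig_i\omega_iAT_i\|$, with standard normal $g_i$. Given the data, the sum is Gaussian. Put $\Gamma'=\mathbb P_n\omega^2T\otimes T$. By (A.2), the conditional variance of $f$ applied to the sum is
$$
\langle A^*f,\Gamma'A^*f\rangle\le\|\Gamma'\|\,Ef(\eta)^2 .
$$

Fix $f_1,\dots,f_k$ in the unit ball of $\mathbb B^*$. Let $(G_j)$ be centered Gaussian with the covariance of $(f_j(\eta))$. The finite-dimensional CLT and Fatou's lemma give $E\max_j|G_j|\le\|\eta\|_*\le1$. The expectation of a convex function of a centered Gaussian vector increases with its covariance. So the conditional expectation of $\max_j|f_j(\cdot)|$ at the sum is at most $\|\Gamma'\|^{1/2}$. Let the $f_j$ exhaust a countable norming set, and use $E\|\Gamma'\|\le C+C\delta_n$.

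(b) First, $E\|D\|^2\le CEL\le C\sqrt n\,\delta_n$.

*The term $\Xi D$.* Write $\Xi D=n^{-3/2}\sum_{i,j}H_{ij}$, with $H_{ij}=(W_iT_i\otimes T_i-\Gamma)\omega_jT_j$. For $i\neq j$, the variable $H_{ij}$ is centered in each subject given the other. The off-diagonal part therefore has second moment at most
$$
2n^{-1}E\|H_{12}\|^2\le2n^{-1}E\{W_1^2L_1\omega_2^2\langle T_1,T_2\rangle^2\}\le C\delta_n^2 .
$$
The diagonal part is $n^{-1/2}\mathbb P_nW\omega LT-n^{-1}\Gamma D$. By (A.2) with $y=\omega L$, it is $O_P(\delta_n)+o_P(1)$.

*The term $(A^\circ-A)D$.* Expand it as a double sum in the same way. The diagonal part is $n^{-1/2}\mathbb P_nW\omega L\eta-n^{-1}AD$, whose expected norm is at most $C\delta_n+C/n$.

For the off-diagonal part, decouple, and then symmetrize given the second sample. The expected norm is at most $CE\|n^{-1}\sum_ir_i\xi_i\eta_i\|$, where
$$
\xi_i=W_i\Big\langle T_i,\ n^{-1/2}\sum_{j\ne i}\omega_j'T_j'\Big\rangle .
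$$
The contraction principle and Cauchy–Schwarz give
$$
E\Big\|\frac1n\sum_ir_i\xi_i\eta_i\Big\|\le n^{-1/2}\big(E\max_i\xi_i^2\big)^{1/2}\|\eta\|_*\le(E\xi_1^4/n)^{1/4}. \tag{A.3}
$$
For fixed $h\in\mathbb H$, the fourth moment of $n^{-1/2}\sum_{j\ne1}\omega_j'\langle h,T_j'\rangle$ is at most
$$
3(E\omega^2\langle h,T\rangle^2)^2+n^{-1}E\omega^4\langle h,T\rangle^4\le C\|h\|^4(1+\delta_n^2).
$$
Thus $E\xi_1^4\le Cn\delta_n^2$, and (A.3) is $O(\delta_n^{1/2})$.

For a bounded deterministic sequence $h$, symmetrize and apply (A.3) with $\xi_i=W_i\langle T_i,h\rangle$. The remaining claims follow from $\|\Xi\|=o_P(1)$ and $\|A^\circ-A\|=O_P(1)$. ∎

Let $\Psi_n(\eta)$ be $\sqrt n$ times the output of (2)–(3) when the responses are the $\eta_i$. This map is linear in $\eta$, and $\sqrt n(\widehat\alpha-\alpha_n)=\Psi_n(\varepsilon_n)$.

The normalized weights are $\widehat W_i=V_iR_i\widehat w_i/\mathbb P_nVR\widehat w$. Their denominator is $1+O_P(n^{-1/2})$. After appending a constant coordinate to $\psi$ and a corresponding one to $t_n$, we have
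$$
\widehat W_i=W_i(1+\gamma_i),\qquad \max_i|\gamma_i-t_n^\top\psi_i|=o_P(n^{-1/2}).
$$
By (A.1), the new coordinate satisfies the orthogonality in A4.

**Lemma A.4.** *For $\eta$ as above,*
$$
\Psi_n(\eta)=\Lambda_n(\eta)+\sqrt n\sum_jt_{nj}J^{-1}E\{W\psi_jX(\eta-AT)\}+o_P(1), \tag{A.4}
$$
*where*
$$
\Lambda_n(\eta)=\sqrt n\,\mathbb P_n\{J^{-1}WX(\eta-AT)+\Sigma_X^{-1}VX\,AT\}.
$$
*Moreover, $E\|\Lambda_n(\eta)\|\le C$, and the expectations in (A.4) have norm at most $C$.*

*Proof.* The last two bounds follow from (A.1), (A.2) and Lemmas A.1(a) and A.3(a).

*Step 1 (normal equations).* Put
$$
G=\mathbb P_nVXX^\top,\quad \widehat J=\mathbb P_n\widehat WXX^\top,\quad \mathbf a=\mathbb P_n\widehat WX\eta,\quad \mathbf s=\mathbb P_n\widehat WXT,\quad \mathbf s'=\mathbb P_nVXT .
$$
Then $G\to\Sigma_X$ and $\widehat J\to J$ in probability. Substitute $\theta=\nu+\langle u,\beta_n\rangle$ and $v=(\Sigma_n+\lambda_n)^{1/2}u$. Criterion (2) becomes
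$$
\mathbb P_n\widehat W\{\eta(z)-X^\top\theta-\langle v,T\rangle\}^2+\langle v,(I-\Gamma)v\rangle ,
$$
and the output is $\theta+\langle v,G^{-1}\mathbf s'\rangle$. Eliminating $\theta$ gives
$$
n^{-1/2}\Psi_n(\eta)=\widehat J^{-1}(\mathbf a-\Theta\mathbf s)+G^{-1}\Theta\mathbf s',\qquad \Theta=A'(I+\Xi')^{-1}. \tag{A.5}
$$
Here operators act componentwise, and
$$
A'=\mathbb P_n\widehat W\eta\otimes T-\sum_{\ell,m}(\widehat J^{-1})_{\ell m}\mathbf a_\ell\otimes\mathbf s_m,\qquad
\Xi'=\mathbb P_n\widehat WT\otimes T-\Gamma-\sum_{\ell,m}(\widehat J^{-1})_{\ell m}\mathbf s_\ell\otimes\mathbf s_m .
$$

*Step 2 (scores).* Lemma A.1(a) gives $(\mathbb P_n-E)W\psi_jX\eta=o_P(1)$. Also $E\|(\mathbb P_n-E)W\psi_jXT\|^2\le CEL/n\to0$. We bound the remainder in $\gamma_i$ by the triangle inequality for $\mathbf a$ and by (A.2) for $\mathbf s$. This gives
$$
\begin{aligned}
\sqrt n\,\mathbf a&=\sqrt n\,\mathbb P_nWX\eta+\sqrt n\textstyle\sum_jt_{nj}E(W\psi_jX\eta)+o_P(1),\\
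\sqrt n\,\mathbf s&=\sqrt n\,\mathbb P_nWXT+\sqrt n\textstyle\sum_jt_{nj}E(W\psi_jXT)+o_P(1).
\end{aligned} \tag{A.6}
$$
The vectors $E(W\psi_jXT)$ are bounded, by (A.2). Lemma A.3 now shows that the components of $\sqrt n\,\mathbf s$ and $\sqrt n\,\mathbf s'$ are regular. Together with Lemma A.1(a), it also shows that $\sqrt n\,\mathbf a$, $\sqrt nA\mathbf s$ and $\sqrt nA\mathbf s'$ are $O_P(1)$.

*Step 3 (replacing $\Theta$).* We have $\max_i|\gamma_i|=O_P(n^{-1/2})$, $\|\mathbf a\|=O_P(n^{-1/2})$ and $\|\mathbf s\|=O_P(n^{-1/4})$. Hence
$$
\|A'-A^\circ\|+\|\Xi'-\Xi\|=O_P(n^{-1/2}).
$$
For regular $D$ it follows that $\Xi'D=o_P(1)$, and so
$$
(I+\Xi')^{-1}D=D-(I+\Xi')^{-1}\Xi'D=D+o_P(1).
$$
Therefore $\Theta D=A^\circ D+o_P(1)=AD+o_P(1)$. Replace $\Theta$ by $A$ in (A.5), then replace $\widehat J$ and $G$ by their limits, and insert (A.6). ∎

### A.4 Limit Distribution, Efficiency and Bootstrap Validity

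**Proof of Theorem 3.1.** By linearity and Lemma A.4,
$$
\Psi_n(\varepsilon_n-\varepsilon)=\|\varepsilon_n-\varepsilon\|_*\,O_P(1)=o_P(1).
$$
Thus A3 gives $\sqrt n(\widehat\alpha-\alpha_0)=\Psi_n(\varepsilon)+o_P(1)$.

Apply $f$ to (A.4), rescaled to $\eta=\varepsilon$. The term with $t_n$ is $o_P(1)$, by Lemma A.2(c) and A4. For $\omega=WX_\ell$ or $VX_\ell$, the variable $\sqrt n\,\mathbb P_n\omega\{f(A_\varepsilon T)-m_f\}$ is centered and its variance tends to zero. Hence
$$
f(\Psi_n(\varepsilon))=\sqrt n\,\mathbb P_nV\phi_f+o_P(1), \tag{A.7}
$$
with $\phi_f$ as in Section 3.

For tightness, choose finite-rank operators $\Pi_k$ converging strongly to the identity. They exist in both spaces. For fixed $k$, $\Psi_n(\Pi_k\varepsilon)$ is bounded in probability in a finite-dimensional space. By Lemmas A.4 and A.1(b), for each $x>0$,
$$
\lim_{k\to\infty}\limsup_{n\to\infty}P\{\|\Psi_n(\varepsilon-\Pi_k\varepsilon)\|>x\}=0 .
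$$
So $\Psi_n(\varepsilon)$ is asymptotically tight. Take $V=1$ and apply the multivariate CLT to (A.7). ∎

**Proof of Corollary 3.2.** Let $\mu$ be the law of $(X,\widetilde Y)$. We recall why the kernel sections span a dense subspace of $L_2(\mu)$; compare Ziegel et al. (2024). If $g$ is orthogonal to all of them, the finite signed measure $e^{-\|y\|^2/2}g(y)\mu(dy)$ has zero Laplace transform. By analytic continuation along lines, its Fourier transform vanishes, so $g=0$.

Now $\langle h,S\rangle$ is the residual of $\langle h,F\rangle$ after projection on $X$. Hence $\mathcal L$ is the orthogonal complement of the coordinates of $X$ in $L_2(\mu)$. It contains $E\{f(\varepsilon)\mid X,\widetilde Y\}$, which therefore equals $m_f$. Finally, $J=\Sigma_X$ under A1(a). ∎

**Proof of Corollary 3.3.** The variance formula follows from independence and $E\zeta_zm_z=0$. Since $J=E\{(WX)(RX)^\top\}$, the matrix Cauchy–Schwarz inequality gives
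$$
J^{-1}E(W^2XX^\top)J^{-1}\succeq\{E(RXX^\top)\}^{-1},
$$
with equality for constant $w$. For constant $\pi$, the right side is $\Sigma_X^{-1}/\pi$. Least squares on the observed images has asymptotic variance $E\varepsilon(z)^2\,\Sigma_X^{-1}/\pi$. ∎

**Proof of Theorem 4.1.** Tightness and (A.7) hold for each replicate. Therefore
$$
\sqrt nf(\widehat\alpha^{(b)}-\widehat\alpha)=\sqrt n\,\mathbb P_n(V^{(b)}-1)\phi_f+o_P(1).
$$
The variables $1,V^{(1)}-1,\dots,V^{(B)}-1$ are orthonormal and independent of the data. The multivariate CLT gives the first assertion.

Let $\sigma(z)^2=\operatorname{Var}\mathbb G_\ell(z)$, a continuous positive function, and put $M=\|\mathbb G_\ell/\sigma\|_\infty$. The support of a centered Gaussian law is a linear space, so $M$ has support $[0,\infty)$. A Gaussian supremum can have an atom only at the left end of its support (Tsirelson, 1975), and $P(M=0)=0$. Thus $M$ has a continuous law and a unique $1-a$ quantile $q$.

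Fix $x\in(0,1)$ and consider the event
$$
\|\sqrt n\,\widehat\sigma_\ell/\sigma-1\|_\infty<x,\qquad|\widehat q_\ell-q|<x .
$$
It says that the $B$ centered and scaled replicates lie in a fixed open set. For independent copies of $\mathbb G_\ell$, the probability of this set tends to one as $B\to\infty$. This follows from the law of large numbers in $C(\Omega)$ and the consistency of sample quantiles. By the portmanteau theorem, the same is true of the lower limit in $n$ of the actual probability.

Put $M_n=\|\sqrt n(\widehat\alpha_\ell-\alpha_{0,\ell})/\sigma\|_\infty$. On the event above, the corridor covers if $M_n\le(1-x)(q-x)$, and covers only if $M_n\le(1+x)(q+x)$. Since $M_n$ converges in law to $M$, letting $x\downarrow0$ completes the proof. ∎

### A.5 The Co-kriging Model

**Proof of Theorem 3.4.** Take $V=1$ and keep the notation $\widehat W,\widehat J,G$. By A5(b), $\max_i|\widehat W_i-W_i|=o_P(1)$. Let $\mathcal D$ be generated by all $(X_i,R_i)$. For a centered Hilbert-valued function $\xi$ of the errors and $\mathcal D$-measurable scalars $\omega_i$,
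$$
E\big(\|\sqrt n\,\mathbb P_n\omega\xi\|^2\mid\mathcal D\big)=\mathbb P_n\omega^2\cdot E\|\xi\|^2 . \tag{A.8}
$$
Let $\widehat U$ be the fitted operator. The normal equations give
$$
\sqrt n(\widehat\alpha-\alpha_n)=\widehat J^{-1}\sqrt n\,\mathbb P_n\widehat WX\varepsilon_n+\widehat U\mathbf D,\qquad
\mathbf D=\sqrt n\,(G^{-1}\mathbb P_nXS_n-\widehat J^{-1}\mathbb P_n\widehat WXS_n). \tag{A.9}
$$
Put $S^c=S_n-X^\top\widehat J^{-1}\mathbb P_n\widehat WXS_n$ and $\widehat\Sigma=\mathbb P_n\widehat WS^c\otimes S^c$. The law of large numbers and (A.8) give $\|\widehat\Sigma-\Sigma\|=o_P(1)$. Fix a component $D$ of $\mathbf D$, and set
$$
\kappa=\langle D,(\widehat\Sigma+c\lambda_n)^{-1}D\rangle ,
$$
with $c$ from A5(c).

*Step 1: $\lambda_n\kappa=o_P(1)$.* Let $\Pi_m$ project on the first $m$ eigenvectors of $\Sigma$ with positive eigenvalues, or on all of them if there are fewer. Then
$$
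(c\lambda_n\kappa)^{1/2}\le\|D-\Pi_mD\|+\|(c\lambda_n)^{1/2}(\widehat\Sigma+c\lambda_n)^{-1/2}\Pi_m\|\,\|D\| .
$$
By (A.8), $\|D\|=O_P(1)$. For fixed $m$, the last term is then $o_P(1)$, by Lemma A.2(a) applied along almost surely convergent subsequences. Again by (A.8), $\|D-\Pi_mD\|^2=O_P(E\|S_n-\Pi_mS_n\|^2)$, uniformly in $m$. Let $n\to\infty$ and then $m\to\infty$.

*Step 2: $(\widehat U-U_n)D=o_P(1)$.* Let $u_k$ and $\widehat u_k$ represent the $k$th coordinates of $U_n$ and $\widehat U$. With $M_k=\widehat\Sigma+\lambda_nK_k$,
$$
\langle\widehat u_k-u_k,D\rangle=-\lambda_n\langle K_ku_k,M_k^{-1}D\rangle+\mathbb P_n\widehat W(\rho_{n,k}+\zeta_{n,k})\langle S^c,M_k^{-1}D\rangle .
$$
Both $\langle D,M_k^{-1}D\rangle$ and $\mathbb P_n\widehat W\langle S^c,M_k^{-1}D\rangle^2$ are at most $\kappa$. The three terms are bounded as follows.

* By Cauchy–Schwarz and $M_k\succeq\lambda_nK_k$, the square of the first term is at most $C\lambda_n\kappa\|u_k\|^2$.
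* The square of the $\rho$ term is at most $\kappa\,\mathbb P_n\widehat W\rho_{n,k}^2$.
* Given $\mathcal D$ and all $S_{n,i}$, the $\zeta$ term has second moment at most $n^{-1}\kappa\max_i\widehat W_i\,E\zeta_{n,k}^2$.

Summing over $k$ gives $\|(\widehat U-U_n)D\|^2=\kappa(\lambda_n+n^{-1})O_P(1)$. This is $o_P(1)$, because $n^{-1}=O(\lambda_n)$.

*Step 3.* The right side of (A.9) now equals
$$
\widehat J^{-1}\sqrt n\,\mathbb P_n\widehat WX(\zeta_n+\rho_n)+G^{-1}\sqrt n\,\mathbb P_nX\,U_nS_n+o_P(1).
$$
By (A.8), the weights, errors and matrices may be replaced by their limits. The Hilbert-space CLT and the independence of $\zeta$ and $S$ give the last assertion. ∎

### A.6 Sharpness of the Ridge Conditions

In both examples $Y$ is a constant image, which we identify with its value, and $\alpha_0=\beta_0=0$. Let $(e_j)$ be orthonormal in $L_2(\Omega)$, and split the indices into consecutive blocks of sizes $m_1,m_2,\dots$. Put $\kappa=n_O\lambda_n$, and let $\overline Y$ be the mean of the observed targets.

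**Proof of Theorem 3.6(i).** Choose increasing $n_k$ with $\sqrt{n_k}\ge8^k$ and $\sqrt{n_k}\,\lambda_{n_k}\le8^{-k}$. Let $m_k=\lceil2^k\sqrt{n_k}\rceil$. Let the index $I$ fall in block $k$ with probability $2^{-k}$, uniformly within the block. With independent signs $Y$ and $r$, set
$$
\widetilde Y=1(Y=1)\,r\,e_I .
$$

Let $N_j$ count the observed subjects with $Y_i=1$ and $I_i=j$, and let $s_j$ be the sum of their signs $r_i$. Put
$$
u^0=\sum_j\frac{s_j}{N_j+\kappa}e_j,\qquad Z=\sum_j\frac{s_j^2}{N_j+\kappa},\qquad Z'=\sum_{i:R_i=0}\langle u^0,\widetilde Y_i\rangle .
$$
The normal equations are $\widehat u=(1-\widehat\nu)u^0$ and $(1-\widehat\nu)(n_O-Z)=n_O(1-\overline Y)$. Hence
$$
1-\widehat\alpha=(1-\overline Y)\,\frac{1-(Z+Z')/n}{1-Z/n_O}.
$$
Here $\overline Y=O_P(n^{-1/2})$ and $0\le Z/n_O\le(1+\overline Y)/2$. The coordinates of $u^0$ are bounded by one, so $Z'=O_P(\sqrt n)$. It follows that
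$$
-\widehat\alpha\ge Z(n_O^{-1}-n^{-1})+O_P(n^{-1/2}). \tag{A.10}
$$

Take $n=n_k$ and $j$ in block $k$. The count $N_j$ is binomial, with mean of order $4^{-k}\sqrt n\to\infty$, while $\kappa\le8^{-k}\sqrt n$. So $E\{N_j/(N_j+\kappa)\}\to1$, and this expectation is the same throughout the block.

Given all $(R_i,Y_i,I_i)$, the terms of $Z$ are independent, with means $N_j/(N_j+\kappa)$ and variances at most $3$. Thus $Z\ge m_k\{1+o_P(1)\}$. By (A.10), $\sqrt n|\widehat\alpha|\ge2^k\{1+o_P(1)\}$. ∎

**Proof of Theorem 3.6(ii).** Set $\vartheta_1=1$. Given $\vartheta_k$, choose $n_k\ge\max(2,k\sum_{l<k}n_l)$ with $n_k\lambda_{n_k}\le\vartheta_k/k$. Put $m_k=\lfloor n_k/2\rfloor$ and $\vartheta_{k+1}=\vartheta_k/(kn_k)$. Let $\widetilde Y=S$ be centered Gaussian with eigenvalue $\mu_k=\vartheta_k/m_k$ on block $k$. The $\mu_k$ decrease, and the trace $\sum\vartheta_k$ is finite. Let $Y\sim N(0,1)$ be independent of $S$.

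Take $n=n_k$, condition on the $R_i$, and put $m=n_O-1$. Then $m/m_k\to1$ in probability. An orthogonal transformation of the observed subjects gives
$$
\widehat\alpha=\overline Y+\langle\mathbf S^*(K+\kappa)^{-1}g,D\rangle,\qquad K=\mathbf S\mathbf S^* .
$$
Here $\mathbf S$ has $m$ independent $N(0,\Sigma)$ rows and $g\sim N(0,I_m)$. The vector $D\sim N\{0,(n_O^{-1}-n^{-1})\Sigma\}$ is the full surrogate mean minus the observed one. These three objects are independent. Given $(\mathbf S,g)$, the variable $\sqrt n(\widehat\alpha-\overline Y)$ is centered normal with variance $(n/n_O-1)g^\top Mg$, where
$$
M=(K+\kappa)^{-1}\mathbf S\Sigma\mathbf S^*(K+\kappa)^{-1}.
$$
Since $E(e^{-g^\top Mg}\mid M)\le(1+2\operatorname{tr}M)^{-1/2}$, it suffices to prove that $\operatorname{tr}M\to\infty$ in probability.

Split $K=K_<+K_=+K_>$ according to the blocks before, at and after $k$. Then $\operatorname{rank}K_<=o(m_k)$, $E\operatorname{tr}K_>\le2\vartheta_k/k$ and $\kappa\le\vartheta_k/k$. Also $K_=/\vartheta_k=\mathbf Z\mathbf Z^\top/m_k$ for an $m\times m_k$ standard Gaussian matrix $\mathbf Z$.

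By the theorem of Marchenko and Pastur (1967), the empirical spectral law of $K_=/\vartheta_k$ converges in probability to the law with density $(2\pi)^{-1}\{(4-x)/x\}^{1/2}$ on $(0,4)$. The perturbations $K_</\vartheta_k$ and $K_>/\vartheta_k$ have negligible rank and negligible norm, respectively. So the same limit holds for the eigenvalues $x_j$ of $K/\vartheta_k$.

Finally, $\mathbf S\Sigma\mathbf S^*\succeq\mu_k(K-K_>)$. Computing the trace in an eigenbasis of $K$ gives
$$
\operatorname{tr}M\ge\frac1{m_k}\sum_{j\le m}\frac{(x_j-\|K_>\|/\vartheta_k)_+}{(x_j+\kappa/\vartheta_k)^2}.
$$
For each $a\in(0,4)$, this is at least $(2\pi)^{-1}\int_a^4x^{-3/2}(4-x)^{1/2}dx+o_P(1)$. The integral diverges as $a\downarrow0$. ∎

### A.7 Trivariate Splines and Voxel Noise

Let $\mathbb V_n=\mathcal S_d^r(\triangle)$, and put $\langle g,h\rangle_N=|\Omega|N^{-1}\sum_jg(z_j)h(z_j)$. Let $Q_n$ be the least squares projection on $\mathbb V_n$, and let $|g|$ be the Euclidean norm of the Bernstein coefficients of $g$. Integrals against images are computed as voxel sums. We assume the spline properties used by Wang et al. (2026, Section C.3):

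* There are $O(|\triangle|^{-3})$ coefficients, and $\|g\|_N\asymp\|g\|_{L_2}\asymp|\triangle|^{3/2}|g|$ on $\mathbb V_n$.
* Every $g\in\mathcal W^{d+1,\infty}$ is within $C|\triangle|^{d+1}\|g\|_{d+1,\infty}$ of $\mathbb V_n$ in the supremum norm.
* Voxel sums of continuous functions converge to their integrals.

As they do, we also assume $\alpha_0\in\mathcal W^{d+1,\infty}$, $N|\triangle|^3\to\infty$ and $\sqrt n|\triangle|^{d+1}\to0$. Each noise vector $e,e'$ below is centered and independent across voxels, with bounded fourth moments.

**Lemma A.5.** (a) *Assume A1–A2. Let $Y,\widetilde Y$ be continuous, with $E\|Y\|_\infty^2+E\|\widetilde Y\|_\infty^4<\infty$. Let $Y_n=Q_n(Y+e)$ and $F_n=Q_n(\widetilde Y+e')$, with $(e,e')$ independent of $(X,Y,\widetilde Y,R)$. Then A3 holds for $\mathbb B=L_2(\Omega)$. It holds for $\mathbb B=C(\Omega)$ if, in addition, the $Q_n$ are uniformly bounded in the supremum norm and $N|\triangle|^{9/2}\to\infty$.*

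(b) *Suppose that at the voxels the surrogate error is $S+e'$ and the target error is*
$$
\langle U(z_j,\cdot),S+e'\rangle_N+\zeta(z_j)+e_j .
$$
*Let $U$ have bounded derivatives through order $d+1$ in each argument. Let $S$ and $\zeta$ be centered with continuous covariances, and let $(X,R)$, $(S,e')$ and $(\zeta,e)$ be independent. Then the projected images satisfy A5(a). The penalty $\tau_Ub^\top b$ on $\mathbb V_n\otimes\mathbb V_n$ satisfies A5(c) with $\lambda_n=\tau_U/(N|\triangle|^6)$.*

*Proof.* (a) In either space, $\|Q_ng\|_{\mathbb B}\le C\|g\|_\infty$, and $Q_n$ fixes splines. Hence $\|Q_ng-g\|_{\mathbb B}\le C\operatorname{dist}_\infty(g,\mathbb V_n)$. This bounds the bias of $\alpha_n=Q_n\alpha_0$, and it shows that $Q_ng\to g$ for continuous $g$. Dominated convergence, or Lemma A.1(b) in $C(\Omega)$, then handles $Q_n\varepsilon-\varepsilon$ and $Q_nS-S$.

For any voxel vector $v$, we have $|Q_nv|^2\le C(N|\triangle|^3)^{-1}\sum_jv_j^2$. Each coefficient of $Q_ne$ therefore has fourth moment at most $C(N|\triangle|^3)^{-2}$. The same bound holds for $Q_ne'$ and for normalized signed sums of independent copies. Summing over coefficients bounds the fourth moment of the $L_2$ norm by $C(N|\triangle|^3)^{-2}$. A spline is bounded by its largest Bernstein coefficient in absolute value, so the corresponding bound for the supremum norm is $C(N|\triangle|^{9/2})^{-2}$.

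Finally, $S(z_j)$ is a mean-square limit of local averages of $S$, so it lies in $\mathcal L$. Together with the independence of $e'$, this gives $E\zeta_fS_n=0$.

(b) Put $S_n=Q_n(S+e')$ and $\zeta_n=Q_n(\zeta+e)$. Define $U_nh=Q_n\{z\mapsto\langle U(z,\cdot),h\rangle_N\}$ on $\mathbb V_n$, and let $U_n$ vanish on its orthogonal complement. Then $\|U_n\|_{HS}\le C\|U\|_\infty$. Since $Q_n$ is self-adjoint for $\langle\cdot,\cdot\rangle_N$, the remainder is
$$
\rho_n=Q_n\{z\mapsto\langle(I-Q_n)U(z,\cdot),S+e'\rangle_N\}.
$$
Hence $E\|\rho_n\|^2\le C|\triangle|^{2d+2}=o(n^{-1})$.

By Mercer's theorem, a process with continuous covariance is approximated in mean square, uniformly in $z$, by finite sums of continuous functions with random coefficients. Since $\|Q_ng\|_{L_2}\le C\|g\|_N$, the projections of such a process converge to it in mean square. The voxel sums $\langle U(z,\cdot),S+e'\rangle_N$ converge to $US(z)$ in mean square, uniformly in $z$. With the bias and noise bounds from part (a), these facts give A5(a).

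For A5(c), choose a basis of $\mathbb V_n$ that is orthonormal for $\|\cdot\|_N$ and orthogonal for $|\cdot|$. In this basis both the voxel loss and $b^\top b$ separate over the output coordinates. In each coordinate, the penalty is a quadratic form comparable to $\tau_U|\triangle|^{-6}\|u\|^2$. Dividing the criterion by $N/|\Omega|$ gives the claim. ∎
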